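\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A Short Proof of All-or-None Arrival for a Max-Consensus Law with Curvature and Constant-Speed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot with a fixed speed and a bounded turn rate can wait for its teammates only by making a detour. Xiao, Lu, Yao, Liu and Wang proposed a distributed max-consensus law that generates such detours. Their simultaneous arrival theorem states that, on a connected graph, if one robot reaches its target at a positive time, then all robots do so at that time. We give a short, self-contained proof for all initial states, all positive gains, and all motions that obey the law almost everywhere. The proof checks the signs of two derivatives in the frame of the robot. It needs no classification of Dubins paths, no formula for their length, and no monotonicity theorem. We also show with two robots that the accompanying theorem on the optimal arrival time is false as stated. Assuming that no robot starts at its target and that robots with the largest remaining time steer optimally, we recover its conclusion in two cases: when no target lies in a turning disc during the final phase, and when the gain is infinite and the largest initial remaining time exceeds an explicit bound.
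\end{abstract}

\section{Introduction}

Many cooperative missions ask several robots to reach prescribed points at one instant, using only information from their neighbors. Vehicles such as fixed-wing aircraft cannot stop or turn on the spot, so their timing has to be adjusted by steering.

Three lines of work are relevant here. Impact-time guidance steers one vehicle so that it arrives at a given time, for instance by feedback on a time-to-go estimate \cite{jeon} or along a circular arc \cite{tsalik}. Max-consensus methods make a team adopt the time of its slowest member, either in flight \cite{zadka,singh} or, in a model without a turn-rate limit, before departure \cite{rando}. Methods based on Dubins paths respect the turn-rate limit by starting from the time-optimal controller of a single vehicle \cite{tran}. Xiao et al.\ \cite{xiao} combine the last two ideas. Their central guarantee, \cite[Theorem~2]{xiao}, is that no robot arrives without the others. A further statement, \cite[Theorem~3]{xiao}, gives a condition for arrival at the earliest possible time.

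The argument in \cite{xiao} is the only earlier one for the guarantee that we know. It derives the length of the shortest path case by case, differentiates this length to obtain monotonicity in the bearing angle, inverts it, and compares the desired and actual bearings in the limit of arrival. Two points are left open. The last comparison is not tied to the equations of motion. Also, close to the target the inverse need not exist, and the robot may be using the other branch of the switching law.

Our proof rests on a simpler observation. Just before a robot arrives, its target is in front of it. If a neighbor is late, both branches of the law turn the robot away from the target. The lateral offset of the target then grows, so the robot misses. The coordinates that express this are those of Isaacs' homicidal chauffeur game \cite{isaacs}, and the lateral offset is the familiar zero-effort miss of guidance theory.

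\textbf{Contributions:}
1) We prove \cite[Theorem~2]{xiao} at full strength from the equations of motion and two elementary bounds, without using any cited result (Theorem~\ref{thm:main}). The proof is complete at the end of Section~\ref{sec:main}.
2) We show that \cite[Theorem~3]{xiao} is false as stated (Proposition~\ref{prop:false}).
3) We prove its conclusion under different hypotheses (Theorem~\ref{thm:opt}). The robots start away from their targets, the slowest ones steer optimally, and either the targets stay outside the turning discs during the final phase, or the gain is infinite and the mission is long enough. A short proof of the monotonicity statement \cite[Theorem~1]{xiao} is a by-product.

\textbf{Notations:}
The plane is identified with $\mathbb{C}$, with imaginary unit $\im$. The function $\Sat_c$ clips a real number to $[-c,c]$, and $\sgn 0=0$. The robot index is omitted when only one robot is discussed.

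\textbf{Graphs:}
The robots are the nodes $1,\dots,N$, $N\ge2$, of a fixed undirected graph $\mathcal{G}$. We write $\mathcal{N}_i$ for the set of nodes adjacent to $i$.

\section{Preliminaries And Problem Formulation}

Robot $i$ has position $p_i$, heading $\theta_i$, constant speed $v_i>0$ and a fixed target $p_i^d$. It moves according to
\begin{equation}\label{eq:model}
\dot p_i=v_ie^{\im\theta_i},\qquad \dot\theta_i=\omega_i,\qquad |\omega_i|\le\bar\omega_i,
\end{equation}
where the input $\omega_i$ is measurable. Its smallest turning radius is $\rho_i=v_i/\bar\omega_i$. Speeds and radii may differ between robots.

Seen from the robot, the target is at
\[
z=(p^d-p)e^{-\im\theta}=X+\im Y=re^{\im\phi},\qquad \phi\in(-\pi,\pi].
\]
Thus $X$ is measured forward, $Y$ is measured to the left, and $\phi=0$ means that the robot faces its target.\footnote{Equation (3) of \cite{xiao} is printed with $p-p^d$. The optimal control, the length formulas and the proofs there use the convention adopted here.} By \eqref{eq:model}, $\dot z=-v-\im\omega z$, that is,
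\begin{equation}\label{eq:body}
\dot X=-v+\omega Y,\qquad \dot Y=-\omega X .
\end{equation}

\begin{problem}
For the control law of \cite{xiao}, decide:

1) (\textbf{All-or-None Arrival}) whether one robot can reach its target while another is away from its own;

2) (\textbf{Optimal Arrival}) whether the team arrives at the earliest time that any admissible inputs allow.
\end{problem}

\section{Simultaneous Arrival Under Max-Consensus Control}\label{sec:main}

This section recalls the control law and answers the first question.

\subsection{Virtual Time Variable}

The \emph{virtual time} $T(r,\phi)$ is the least time in which a robot obeying \eqref{eq:model} can reach its target from the state $(r,\phi)$, with any final heading.

\begin{definition}[Turning Discs]
Let $\D$ be the set of states with $0<r\le2\rho\sin|\phi|$, and $\D^c$ the set of states with $r>2\rho\sin|\phi|$. In $\D$, the target lies in one of the two closed discs of radius $\rho$ tangent to the heading at the robot.
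\end{definition}

We need only the obvious bound $T\ge r/v$ and the bound
\begin{equation}\label{eq:arc}
T(r,\psi)\le 2r/v\quad\text{if }(r,\psi)\in\D^c,\ 0\le\psi<\pi/2 .
\end{equation}
To see \eqref{eq:arc}, follow the circular arc that is tangent to the heading and ends at the target, as in circular guidance \cite{tsalik}. Its radius is $r/(2\sin\psi)>\rho$ and its length is $r\psi/\sin\psi\le\pi r/2$. For $\psi=0$ it is a segment of length $r$.

\subsection{Max-Consensus Control Mechanism}

Put $T_i^d=\max_{j\in\mathcal{N}_i}T_j$, and call robot $i$ \emph{waiting} when $T_i<T_i^d$. A waiting robot with $r>0$ selects a desired bearing $\phi^d\in[0,\pi]$ such that
\begin{equation}\label{eq:select}
T(r,\phi^d)=T^d,\quad\text{or}\quad\phi^d=\pi,\quad\text{or}\quad(r,\phi^d)\in\D .
\end{equation}
The rule in \cite{xiao} takes the second option if $T(r,\pi)<T^d$ and the first otherwise. For $r<2\rho$, the function $T(r,\cdot)$ can jump over $T^d$ at the boundary of $\D$, and that rule gives no value. The third option allows the angle of the jump to be used. Our proof covers every selection satisfying \eqref{eq:select}, so no inverse function is needed.

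Let $\sigma=1$ for $\phi\ge0$ and $\sigma=-1$ for $\phi<0$. With gain $k_\theta>0$, the waiting robot applies
\begin{equation}\label{eq:law}
\omega=\begin{cases}
\sigma\Sat_{\bar\omega}\big(k_\theta(|\phi|-\phi^d)\big),&(r,\phi)\in\D^c,\\
-\sigma\bar\omega,&(r,\phi)\in\D .
\end{cases}
\end{equation}
This is the law \cite[(4), (5), (9)]{xiao}, with the left--right symmetry of \cite[Remark~2]{xiao} written out. As in the proof of \cite[Theorem~3]{xiao}, the value $k_\theta=\infty$ stands for full saturation: a waiting robot applies $\omega=-\sigma\bar\omega$ whenever $|\phi|<\pi$.

\begin{definition}[Solution]\label{def:sol}
A \emph{solution} is a motion \eqref{eq:model} of the team in which each robot obeys the above law at almost every time when it is waiting and $r>0$.
\end{definition}

Robots that are not waiting may use any admissible input. Hence every Carath\'eodory solution of the closed loop of \cite{xiao} is included. As in \cite{xiao}, the results concern the behavior of solutions, and we do not study their existence or uniqueness.

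\subsection{Convergence Analysis}

The following is \cite[Theorem~2]{xiao}. As in the proof there, the arrival time is positive, since the law has no influence on the state at time zero.

\begin{theorem}[All-or-None Arrival]\label{thm:main}
Let $\mathcal{G}$ be connected and $0<k_\theta\le\infty$. Along any solution, from any initial states, if one robot is at its target at a time $t_1>0$, then every robot is at its target at $t_1$.
\end{theorem}

\begin{proof}
Otherwise, by connectivity, some robot $i$ with $r_i(t_1)=0$ has a neighbor $j$ with $r_j(t_1)>0$. We omit the index $i$. Since $T^d\ge r_j/v_j$ and $r_j$ is continuous, there is a positive $\varepsilon<\min\{t_1,1/\bar\omega\}$ such that $T^d>2\varepsilon$ on $I=(t_1-\varepsilon,t_1)$. The robot arrives at $t_1$, so on $I$ we have $T\le\varepsilon$ and $r\le v\varepsilon<\rho$. In particular, it is waiting.

\emph{The target is ahead.} By \eqref{eq:body}, $\dot X\le-v+\bar\omega r<0$ on $I$. Since $X(t_1)=0$, we get $X>0$ on $I$, so $r>0$ and $|\phi|<\pi/2$.

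\emph{The robot turns away.} We claim that $\sigma\omega<0$ almost everywhere on $I$. In $\D$, or for $k_\theta=\infty$, this is immediate. In $\D^c$, every $\psi\in[0,|\phi|]$ has $\psi<\pi/2$ and $(r,\psi)\in\D^c$, and hence $T(r,\psi)\le2\varepsilon<T^d$ by \eqref{eq:arc}. No such $\psi$ satisfies \eqref{eq:select}. Thus $\phi^d>|\phi|$, and \eqref{eq:law} gives the claim.

\emph{The robot misses.} By \eqref{eq:body}, almost everywhere on $I$,
\[
Y\dot Y=-\sigma\omega X|Y|\ge0 .
\]
So $Y^2$ is nondecreasing, and $Y(t_1)=0$ forces $Y\equiv0$ on $I$. But $\dot Y=-\omega X\neq0$ almost everywhere on $I$, a contradiction.
\end{proof}

\begin{remark}
The values that \cite{xiao} assigns on the switching sets, which \eqref{eq:law} retains, are essential. If a waiting robot could turn toward its target on the boundary of $\D$, or keep $\omega=0$ at $\phi=0$, it could arrive alone along a single arc or segment.
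\end{remark}

\section{Optimal Arrival Time}

We turn to the second question. Let $T^*=\max_iT_i(0)$, and let robot $i^*$ attain this maximum. No input brings robot $i^*$ to its target before $T^*$, so a simultaneous arrival at $T^*$ is optimal.

\subsection{A Counterexample}

It is asserted in \cite[Theorem~3]{xiao} that, for infinite gain, the team can arrive at $T^*$ if the initial states satisfy
\begin{equation}\label{eq:claimed}
T^*\ge\sum_{i\ne i^*}\left(\frac{T_i^d}{2}-\frac{r_i}{2v_i}-\frac{2\arctan(\rho_i/r_i)}{v_i}\right)+2\rho_{i^*}.
\end{equation}
However, a path to a nearby target cannot be stretched to every greater length, as Ding, Xin and Chen showed \cite{ding}. We verify the instance we need by the classical midpoint argument from the proof of Schur's comparison theorem for curves.

\begin{proposition}\label{prop:false}
There is a team of two identical robots, both starting in $\D^c$, that satisfies \eqref{eq:claimed} but cannot arrive simultaneously at $T^*$ under any admissible inputs.
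\end{proposition}

\begin{proof}
Take two adjacent robots with $v_i=\bar\omega_i=\rho_i=1$, $\phi_i(0)=0$, $r_1(0)=\pi$ and $r_2(0)=1$. Then $T^*=T_2^d(0)=\pi$, and the right side of \eqref{eq:claimed} is
$\frac\pi2-\frac12-\frac\pi2+2=\frac32<\pi$.
For any input, the displacement of robot $2$ over $[0,\pi]$, measured along its heading at time $\pi/2$, is
\[
\int_0^\pi\!\cos\big(\theta_2(t)-\theta_2(\tfrac\pi2)\big)\,dt\ge\int_0^\pi\!\cos\big(t-\tfrac\pi2\big)\,dt=2 .
\]
Its target is at distance $1$ from its starting point, so it is not there at time $\pi$.
\end{proof}

The proof in \cite{xiao} supposes that a robot stays in $\D^c$ until it reaches consensus, and \eqref{eq:claimed} does not ensure this. The hypothesis therefore has to be changed.

\subsection{A Corrected Statement}

Here we use one classical result \cite{bui}, see also \cite{anderson}. \emph{From a state in $\D^c$ with $Y\ge0$, a shortest path to the target is a left arc of radius $\rho$ and angle $a\in[0,2\pi)$, followed by a segment of length $\ell>0$. For $Y<0$ it is the mirror image.} Thus $\omega^*=\bar\omega\sgn\phi$ is a time-optimal input in $\D^c$.

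The next lemma contains \cite[Theorem~1]{xiao}. Derivative formulas of the same form are known for Dubins paths with a prescribed final heading \cite{goaoc}.

\begin{lemma}[Regularity and Monotonicity]\label{lem:reg}
The function $T$ is locally Lipschitz in $z$ on $\D^c$. For fixed $r$, it is strictly increasing on the set of $\phi\in[0,\pi]$ with $(r,\phi)\in\D^c$.
\end{lemma}

\begin{proof}
For $Y\ge0$, the shortest path gives
\[
z=\im\rho+(\ell-\im\rho)e^{\im a},\qquad vT=\rho a+\ell .
\]
Hence $\ell=(r^2-2\rho Y)^{1/2}$ and $e^{\im a}$ are smooth in $z$. So is $a$, up to the line $Y=0$, because $Y=\rho(1-\cos a)+\ell\sin a$ is negative for $a$ just below $2\pi$. Since $T$ is even in $Y$, it is locally Lipschitz.

Differentiation gives $e^{-\im a}dz=v\,dT+\im\ell\,da$. Put $dz=\im z\,d\phi$ and take real parts:
\[
v\,\partial_\phi T=\rho(1-\cos a)>0\qquad(0<\phi<\pi).
\]
If $r\le2\rho$, the angles in question form two intervals $[0,\psi)$ and $(\pi-\psi,\pi]$, where $\psi=\arcsin\frac{r}{2\rho}$. At their inner ends $\ell\to0$, and $vT$ tends to the arc lengths $2\rho\psi$ and $2\rho(\pi-\psi)$. The first is at most the second, so monotonicity also holds across the gap.
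\end{proof}

We also need an upper bound on $T$. A robot can turn away from its target at full rate until it faces it, which takes at most one revolution. It can then follow a tangent of length $(r^2+2\rho|Y|)^{1/2}\le r+\rho$. Therefore
\begin{equation}\label{eq:two}
r\le vT\le r+(2\pi+1)\rho .
\end{equation}
Put $\kappa=11/\min_i\bar\omega_i$. By \eqref{eq:two},
\begin{equation}\label{eq:near}
T_i<\kappa\quad\text{if }r_i<3\rho_i,\text{ and in particular in }\D .
\end{equation}
Let $E_i(t)=t+T_i(t)$ be the earliest arrival time still available to robot $i$. It is nondecreasing along every motion, by the definition of $T_i$.

\begin{lemma}[Delay of a Waiting Robot]\label{lem:wait}
Let $k_\theta=\infty$. If, along a solution, a robot has $r>0$ on $[s,t]$ and is waiting on $(s,t]$, then
$E(t)\ge E(s)+2(t-s)-\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:body}, $\dot r=-v\cos\phi$ and $\dot\phi=(v/r)\sin\phi-\omega$. The law gives $\dot\phi\ne0$ at $\phi=0$, so $\phi$ vanishes only on a null set. It also makes $|\phi|$ grow at rate at least $\bar\omega$ where $0<|\phi|<\pi$. Hence $|\phi(s+u)|\ge\min\{\bar\omega u,\pi\}$ for $0\le u\le t-s$, and
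\begin{align*}
r(t)-r(s)&\ge v(t-s)-v\int_0^{\pi/\bar\omega}(1+\cos\bar\omega u)\,du\\
&=v(t-s)-\pi\rho .
\end{align*}
By \eqref{eq:two}, $T(t)-T(s)\ge t-s-(3\pi+1)/\bar\omega$, and $3\pi+1<11$.
\end{proof}

So far only waiting robots have been constrained. To obtain arrival, the slowest robots must head for their targets, as they do in the proof of \cite[Theorem~3]{xiao}.

\begin{assumption}\label{as:lead}
No robot starts at its target. At almost every time, each robot in $\D^c$ with $T_i=\max_jT_j$ applies $\omega^*$.
\end{assumption}

\begin{theorem}[Optimal Arrival]\label{thm:opt}
Let $\mathcal{G}$ be connected, and let $d$ be the largest graph distance from $i^*$. Consider a solution on $[0,T^*]$ that satisfies Assumption~\ref{as:lead}. Suppose that either

1) $0<k_\theta\le\infty$, and no robot is in $\D$ at any time $t\ge0$ with $T^*-\kappa\le t<T^*$; or

2) $k_\theta=\infty$ and $T^*\ge(d+2)\kappa$.

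\noindent Then all robots reach their targets at the optimal time $T^*$, and none does so earlier.
\end{theorem}

\begin{proof}
Robot $i^*$ cannot arrive before $T^*$, so by Theorem~\ref{thm:main} no robot does. Put $F=\max_iE_i\ge T^*$. It suffices to show that $F=T^*$ on $[0,T^*)$, since then $r_i(t)\le v_i(T^*-t)$.

Let $t_0=\max\{0,T^*-\kappa\}$. Let $b$ be the first time in $[t_0,T^*)$ at which some robot is in $\D$, with $b=T^*$ if there is none. If robot $i$ is in $\D$ at a time $t<b$, then $t<T^*-\kappa$, and \eqref{eq:near} gives $E_i<T^*$ near $t$. Thus, near each $t<b$, only robots in $\D^c$ can attain the maximum $F$. By Lemma~\ref{lem:reg}, $F$ is locally Lipschitz on $[0,b)$, and almost everywhere $\dot F=\dot E_i$ for a maximizing robot $i$. By Assumption~\ref{as:lead}, $\dot z_i$ is the same at that instant as on a shortest path, along which $E_i$ is constant. Since $T$ is locally Lipschitz, $\dot E_i=0$. Hence $F=T^*$ on $[0,b)$, and it remains to show that $b=T^*$.

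\textbf{Case 1:} This is the hypothesis.

\textbf{Case 2:} We show by induction on the graph distance $d_i$ from $i^*$ to $i$ that
\begin{equation}\label{eq:front}
E_i(t)\ge f_i(t):=\min\{T^*,\,2t-d_i\kappa\},\quad 0\le t<T^*.
\end{equation}
This holds for $i^*$. For $i\neq i^*$, choose a neighbor $j$ with $d_j=d_i-1$. Fix $t$, and let $s$ be the supremum of the times in $[0,t]$ at which $E_i\ge f_j$; time $0$ is one of them. Since $E_i$ is nondecreasing and $f_j$ is continuous, $E_i(s)\ge f_j(s)$. If $f_j(s)=T^*$, then \eqref{eq:front} follows. Otherwise $f_j(s)=2s-d_j\kappa$. On $(s,t]$ we have $E_i<f_j\le E_j$, so robot $i$ is waiting, and Lemma~\ref{lem:wait} gives
\[
E_i(t)\ge(2s-d_j\kappa)+2(t-s)-\kappa=2t-d_i\kappa .
\]
This proves \eqref{eq:front}.

Now $t_0=T^*-\kappa$ and $2t_0-d\kappa\ge T^*$, so $E_i(t_0)\ge T^*$ for all $i$. Thus $T_i(t_0)\ge\kappa$, and $b>t_0$ by \eqref{eq:near}. On $[t_0,b)$ all $E_i$ equal $T^*$, so all robots apply $\omega^*$. Suppose that $b<T^*$, and take a robot that is in $\D$ at time $b$. Then $Y(b)\ne0$, and $h=r^2-2\rho|Y|$ is positive on $[t_0,b)$ while $h(b)\le0$. Yet just before $b$, \eqref{eq:body} gives $\dot h=-2vX+2\rho\bar\omega X=0$. This contradiction shows that $b=T^*$.
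\end{proof}

\section{Conclusion and Future Work}

On a connected graph, all-or-none arrival under the law of \cite{xiao} follows from one fact: a robot cannot reach a point in front of it while turning away from that point. Arrival at the optimal time needs further hypotheses. Condition \eqref{eq:claimed} is insufficient, whereas either condition of Theorem~\ref{thm:opt} suffices under Assumption~\ref{as:lead}.

We have not optimized the constant $\kappa$. Other questions not treated here are the well-posedness of the switching closed loop and whether the team eventually arrives from every initial state.

\end{document}
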